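# Sharp conditions on the coefficients for weak convergence to common fixed points of a family of nonexpansive mappings and a nonspreading mapping in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the iteration $x_{n+1}=\alpha_nx_n+(1-\alpha_n)ST_nx_n$ in a Hilbert space, where $S$ is nonspreading, the $T_n$ are quasi-nonexpansive, and a common fixed point exists. We determine which coefficients $\alpha_n\in[0,1]$ guarantee weak convergence to a common fixed point. If $\{T_n\}$ satisfies a strong nonexpansiveness and demiclosedness condition, implied by the hypotheses of Plubtieng and Chornphrom, the exact requirement is $\sum(1-\alpha_n)=\infty$. If it satisfies only the weak form of this condition, one needs in addition that $\sum\alpha_n(1-\alpha_n)$ stay away from zero on all blocks of indices where $\sum(1-\alpha_n)$ is large enough, and this is again exact. For firmly nonexpansive $T_n$, the smallest of the first $N$ residuals of $S$ is $O\big((\sum_{n<N}(1-\alpha_n))^{-1/8}\big)$, and the exponent is optimal when $\alpha_n\equiv0$. An application to equilibrium problems is included.

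**Keywords:** Equilibrium problem, Mann iteration, Nonexpansive mapping, Nonspreading mapping, Weak convergence.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of $T:C\to C$. Recall that $T$ is *nonexpansive* when it is $1$-Lipschitz, and *firmly nonexpansive* when $\|Tx-Ty\|^2\le\langle x-y,Tx-Ty\rangle$ on $C\times C$. It is *quasi-nonexpansive* when $F(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for $x\in C$, $p\in F(T)$.

Following Kohsaka and Takahashi [15], we call $S$ *nonspreading* if
$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2 \tag{1.1}$$
for all $x,y$ in its domain. Aoyama et al. [2] studied the more general inequality
$$\|Sx-Sy\|^2\le\|x-y\|^2+2\kappa\langle x-Sx,y-Sy\rangle, \tag{1.2}$$
which defines the $(1-\kappa)$-hybrid mappings. The value $\kappa=0$ gives the nonexpansive mappings, and $\kappa=1$ gives the nonspreading ones, which may be discontinuous. A mapping that satisfies (1.2) and has a fixed point is quasi-nonexpansive.

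In 2011, Plubtieng and Chornphrom [18] considered the iteration
$$x_0\in C,\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)ST_nx_n,\quad n\ge0, \tag{1.3}$$
with $S$ nonspreading, $T_n$ nonexpansive and $F:=F(S)\cap\bigcap_nF(T_n)\ne\emptyset$. Their Theorem 3.1 gives weak convergence to a point of $F$ under three assumptions. The coefficients lie in a compact subinterval of $(0,1)$. The family $\{T_n\}$ satisfies the AKTT-condition $\sum_n\sup_{z\in C}\|T_{n+1}z-T_nz\|<\infty$ of [3], and its limit $T$ has $F(T)=\bigcap_nF(T_n)$. Finally, for $v\in F$,
$$\|T_nx_n-v\|^2\le\|x_n-v\|^2-\|x_n-T_nx_n\|^2+c_n,\qquad c_n\to0. \tag{1.4}$$

The restriction $\liminf\alpha_n(1-\alpha_n)>0$ is the usual one for Mann-type iterations of nonspreading and hybrid mappings; see Iemoto and Takahashi [12], Kocourek et al. [13] and Kohsaka [14, Theorem 5.3]. For $T_n=I$, two further results are known. The Picard iterates ($\alpha_n\equiv0$) of a nonspreading mapping with a fixed point converge weakly, by work of Suzuki [20]; see also [14, Theorem 4.8]. When $\alpha_n<1$ and $\sum(1-\alpha_n)=\infty$, the weak cluster points of certain weighted means are fixed points; see [14, Theorem 1.4]. For a single nonexpansive mapping, the classical condition is $\sum\alpha_n(1-\alpha_n)=\infty$; see Reich [19].

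There are also more flexible hypotheses on $\{T_n\}$. Fix $v\in\bigcap_nF(T_n)$ and a sequence $\{x_n\}$ in $C$, and consider indices $n_k\to\infty$ and points $z$ such that
$$x_{n_k}\rightharpoonup z,\qquad \|x_{n_k}-v\|-\|T_{n_k}x_{n_k}-v\|\to0. \tag{1.5}$$
We use the following two conditions *along* $\{x_n\}$, relative to $v$.

**(N)** Whenever (1.5) holds, $z\in\bigcap_nF(T_n)$ and $x_{n_k}-T_{n_k}x_{n_k}\to0$ in norm.

**(W)** Whenever (1.5) holds, $z\in\bigcap_nF(T_n)$ and $x_{n_k}-T_{n_k}x_{n_k}\rightharpoonup0$.

Condition (N) combines, along one sequence, the strong nonexpansiveness and demiclosedness conditions of Aoyama, Kohsaka and Takahashi [4], which build on Bruck and Reich [8]. The weaker condition (W) is modelled on those of Amemiya and Ando [1] and Dye and Reich [11].

In this paper, motivated by [18] and [20], we find exactly which $\{\alpha_n\}\subset[0,1]$ guarantee weak convergence of (1.3) to a point of $F\neq\emptyset$, for nonspreading $S$ and quasi-nonexpansive $T_n$. Under (N), the answer is
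$$\sum_{n=0}^\infty(1-\alpha_n)=\infty. \tag{1.6}$$
Under (W), the answer is (1.6) together with the existence of $L,c>0$ such that, for all $m\le n$,
$$\sum_{k=m}^n(1-\alpha_k)\ge L\quad\Longrightarrow\quad\sum_{k=m}^n\alpha_k(1-\alpha_k)\ge c. \tag{1.7}$$
Sufficiency holds for every $S$ satisfying (1.2) with $\kappa>0$ (Theorem 3.1). Necessity means that every other sequence of coefficients admits a counterexample (Theorem 3.4). In particular, the theorem of [18] remains true under (1.6), with pointwise convergence in place of the AKTT-condition. Under (W), by contrast, even the classical condition of [19] is insufficient. For firmly nonexpansive $T_n$ we also obtain a residual bound and treat equilibrium problems.

For coefficients bounded away from $0$ and $1$, convergence under (N) is a routine use of the ideas of [4]. The new points are the two exact ranges of coefficients and the residual bound. Under (N), we derive a recursion for the squared distances between iterates, as is done for Picard iterates in [14, 20]. We then reduce it to the recursion that Baillon and Bruck [5], Cominetti et al. [10] and Bravo et al. [7] developed for nonexpansive mappings in normed spaces. Under (W), we show that every weak cluster point lies on a finite cycle through $F$, and that (1.2) forces this cycle to be constant.

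## 2 Preliminaries

Given $\{\alpha_n\}\subset[0,1]$, we always write
$$t_n=1-\alpha_n,\qquad \tau_n=\sum_{k<n}t_k.$$
Expanding the inner product shows that (1.2) is equivalent to
$$(1+\kappa)\|Sx-Sy\|^2\le\kappa\|Sx-y\|^2+\kappa\|x-Sy\|^2+(1-\kappa)\|x-y\|^2. \tag{2.1}$$
For $\kappa>0$ we put
$$K=\frac{1+\kappa}{\sqrt{\pi\kappa}}>1,\qquad \phi(s)=\min\{1,K/\sqrt s\}\quad(s>0),\qquad\phi(0)=1.$$

**Lemma 2.1.** [17] *Suppose that $F\ne\emptyset$ and that $\{\|x_n-p\|\}$ converges for every $p\in F$. Then at most one weak cluster point of $\{x_n\}$ lies in $F$. If all of them lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

**Lemma 2.2.** *Let $a_k,b_k\in C$ and $v\in H$ satisfy $a_k\rightharpoonup z$, $b_k\rightharpoonup z$ and $\|a_k-v\|^2-\|b_k-v\|^2\to0$.*

*(i) If $b_k=Sa_k$, where $S:C\to C$ satisfies (1.2), then $Sz=z$.*

*(ii) If $b_k=U_ka_k$, where the $U_k:C\to C$ are nonexpansive and $U_kz\to w$, then $w=z$.*

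*Proof.* Expanding about $v$, we find that $\|b_k-w\|^2-\|a_k-z\|^2\to\|z-w\|^2$ for every $w\in H$. In (i), take $w=Sz$. The left side is at most $2\kappa\langle a_k-b_k,z-Sz\rangle$, which tends to $0$. In (ii), use $\|b_k-w\|\le\|a_k-z\|+\|U_kz-w\|$. □

**Lemma 2.3.** [7, Proposition 2.3] *Let $B\ge0$, let $\mu_k\in[0,1]$ and $\epsilon_k\ge0$ for $k\ge0$, and set $\mu_{-1}=1$, $\epsilon_{-1}=0$. Put $\pi_i^p=\mu_i\prod_{i<k<p}(1-\mu_k)$ for $-1\le i<p$. Define $w_{-1,q}=B$ and*
$$w_{pq}=\sum_{i=-1}^{p-1}\sum_{j=p}^{q-1}\pi_i^p\pi_j^q\,(w_{ij}+\epsilon_i+\epsilon_j),\qquad 0\le p\le q.$$
*Then, for every $n\geq0$,*
$$\sum_{i=-1}^{n-1}\pi_i^n(w_{in}+\epsilon_i+\epsilon_n)\le B\sigma_0+2\sum_{i=0}^{n-1}\mu_i\epsilon_i\sigma_{i+1}+\epsilon_n,$$
*where $\sigma_l=\min\{1,(\pi\sum_{k=l}^{n-1}\mu_k(1-\mu_k))^{-1/2}\}$, read as $1$ if the sum vanishes.*

We have shifted the indices of the coefficients in [7] by one. The left side does not depend on $\mu_n$, and it equals $w_{n,n+1}/\mu_n$ when $\mu_n>0$.

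The next lemma is our main estimate. It remains effective when $\alpha_n=0$.

**Lemma 2.4.** *Let $S:C\to C$ satisfy (1.2) with $\kappa>0$. Let $x_n,y_n\in C$ satisfy $x_{n+1}=\alpha_nx_n+t_nSy_n$. Suppose that all the points $x_n,y_n,Sx_n,Sy_n$ lie in a set of diameter at most $D$. Then, for $m\le n$,*
$$\|x_n-Sx_n\|^2\le D^2\phi(\tau_n-\tau_m)+8D\sum_{i=m}^{n-1}t_i\,\phi(\tau_n-\tau_{i+1})\,\|x_i-y_i\|. \tag{2.2}$$

*Proof.* We may take $m=0$. We may also replace $y_n$ by $x_n$, since this changes neither $x_0,\dots,x_n$ nor (2.2). For $0\le i,j\le n$ put
$$s_j=Sy_j,\qquad\mu_j=\frac{t_j}{1+\kappa},\qquad\epsilon_j=4D(1+\kappa)^2\|x_j-y_j\|,\qquad d_{ij}=\|x_i-x_j\|^2,$$
$$G_j(x)=(1+\kappa)\|x-s_j\|^2-\kappa\|x-x_j\|^2,\qquad g_{ij}=G_j(x_i).$$
Thus $\epsilon_n=0$ and $\|x_i-s_j\|^2=(g_{ij}+\kappa d_{ij})/(1+\kappa)$. By convexity of the squared norm, for $j<n$,
$$d_{i,j+1}\le(1-t_j)d_{ij}+t_j\|x_i-s_j\|^2=(1-\mu_j)d_{ij}+\mu_jg_{ij}. \tag{2.3}$$

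Apply (2.1) to $y_i,y_j$, and then replace $y_i,y_j$ by $x_i,x_j$ on the right, keeping $s_i,s_j$. The error is at most
$$2D(\kappa+|1-\kappa|)\big(\|x_i-y_i\|+\|x_j-y_j\|\big)\le\frac{\epsilon_i+\epsilon_j}{1+\kappa}.$$
Therefore
$$G_j(s_i)\le\kappa\|x_i-s_j\|^2+(1-\kappa)d_{ij}+\frac{\epsilon_i+\epsilon_j}{1+\kappa}=\frac{\kappa g_{ij}+d_{ij}+\epsilon_i+\epsilon_j}{1+\kappa}.$$
The function $G_j$ is convex, being $\|x\|^2$ plus an affine function. So, for $i<n$,
$$g_{i+1,j}\le(1-t_i)g_{ij}+t_iG_j(s_i)\le(1-\mu_i)g_{ij}+\mu_i(d_{ij}+\epsilon_i+\epsilon_j). \tag{2.4}$$

We have $d_{pp}=0$ and $g_{0j}\le B:=(1+\kappa)D^2$. Iterating (2.3) and (2.4), we obtain, for $0\le p\le q\le n$,
$$d_{pq}\le\sum_{j=p}^{q-1}\pi_j^qg_{pj},\qquad g_{pj}\le\pi_{-1}^pB+\sum_{i=0}^{p-1}\pi_i^p(d_{ij}+\epsilon_i+\epsilon_j).$$
Induction on $p$ gives $d_{pq}\le w_{pq}$. The second inequality with $p=j=n$ and Lemma 2.3 now yield
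$$(1+\kappa)\|x_n-Sx_n\|^2=g_{nn}\le B\sigma_0+2\sum_{i=0}^{n-1}\mu_i\epsilon_i\sigma_{i+1}.$$
Since $\mu_k(1-\mu_k)\ge\kappa t_k/(1+\kappa)^2$, we have $\sigma_l\le\phi(\tau_n-\tau_l)$. Division by $1+\kappa$ gives (2.2). □

The last lemma is needed only for counterexamples. Its proof follows the minimax approach to Kirszbraun's theorem; compare Minty [16].

**Lemma 2.5.** *Let $y_0,y_1,\dots$ be distinct nonzero points of $H$. Let $s_n\in H$ satisfy $\|s_n\|\le\|y_n\|$ and*
$$2\langle s_i,s_j\rangle-\langle s_i,y_j\rangle-\langle y_i,s_j\rangle\ge0\quad\text{for all } i,j. \tag{2.5}$$
*Then there is a nonspreading $S:H\to H$ with $S0=0$ and $Sy_n=s_n$ for all $n$.*

*Proof.* Expanding the squares shows that the prescribed values satisfy (1.1). By Zorn's lemma, it suffices to extend a nonspreading $S:X\to H$, with $X\neq\emptyset$, to one more point $x\notin X$. For $y\in X$ put
$$f_y(w)=2\|w-Sy\|^2-\|w-y\|^2-\|x-Sy\|^2.$$
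We need a point $w$ with $f_y(w)\le0$ for all $y\in X$. Each $f_y$ is $\|w\|^2$ plus a continuous affine function, so $\{f_y\le0\}$ is weakly compact. Hence it is enough to consider finitely many points $z_1,\dots,z_m\in X$.

For a probability vector $(p_i)$, put $\bar s=\sum p_iSz_i$ and $V=\sum p_i\|Sz_i-\bar s\|^2$. Then $\sum p_i\|Sz_i-a\|^2=V+\|\bar s-a\|^2$ for all $a\in H$. Summing (1.1) for the pairs $z_i,z_j$ with weights $p_ip_j$ gives $4V\le2V+2\sum p_i\|\bar s-z_i\|^2$. Thus
$$\sum_ip_if_{z_i}(\bar s)=V-\sum_ip_i\|\bar s-z_i\|^2-\|x-\bar s\|^2\le0.$$
The minimax theorem, applied on $\operatorname{co}\{Sz_1,\dots,Sz_m\}$ and the probability simplex, gives $w$ with $\max_if_{z_i}(w)\le0$. □

## 3 Weak convergence theorem

We first prove convergence of (1.3), and then show that the conditions on the coefficients cannot be weakened.

**Theorem 3.1.** *Let $S:C\to C$ be nonspreading or, more generally, satisfy (1.2) with $\kappa>0$. Let $T_n:C\to C$, $n\ge0$, be quasi-nonexpansive, and let $v\in F:=F(S)\cap\bigcap_nF(T_n)$. Let $\{\alpha_n\}\subset[0,1]$ satisfy (1.6), and define $\{x_n\}$ by (1.3). Assume one of the following, with (N) and (W) taken relative to $v$:*

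*(a) condition (N) holds along $\{x_n\}$;*

*(b) condition (W) holds along $\{x_n\}$, and (1.7) holds for some $L,c>0$.*

*Then $\{x_n\}$ converges weakly to a point of $F$. In case (a), moreover, $\|x_n-Sx_n\|\to0$.*

*Proof.* After a translation, $v=0$. Put $R=\|x_0\|$, $y_n=T_nx_n$, $s_n=Sy_n$ and $\delta_n=\|x_n\|^2-\|s_n\|^2$. For $p\in F$ we have
$$\|s_n-p\|\le\|y_n-p\|\le\|x_n-p\|.$$
Hence $\{\|x_n-p\|\}$ is nonincreasing, and $x_n,y_n,s_n,Sx_n$ have norm at most $R$. Also, both $\|x_n\|^2-\|y_n\|^2$ and $\|y_n\|^2-\|s_n\|^2$ lie in $[0,\delta_n]$. From
$$\|x_{n+1}\|^2=\|x_n\|^2-t_n\delta_n-\alpha_nt_n\|x_n-s_n\|^2$$
we obtain
$$\sum_{i=0}^\infty t_i\big(\delta_i+\alpha_i\|x_i-s_i\|^2\big)\le R^2. \tag{3.1}$$
Choose positive numbers $\theta_n\to0$ such that the part of this series with $i\ge n$ is at most $\theta_n^2$.

Given $L>0$ and $n$ with $\tau_n\geq L$, let $m(n)$ be the largest index $m$ with $\tau_n-\tau_m\ge L$. Then $\tau_n-\tau_{m(n)}<L+1$, and $m(n)\to\infty$ by (1.6).

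Let $x_{n_k}\rightharpoonup z$. By Lemma 2.1, it suffices to show that $z\in F$.

*Case (a).* Let $\varepsilon>0$. By (N) and weak sequential compactness, there is $\eta>0$ such that, for all large $n$, $\delta_n<\eta$ implies $\|x_n-y_n\|\le\varepsilon$. Hence $\|x_n-y_n\|\le\varepsilon+2R\delta_n/\eta$ for all large $n$. For fixed $L>0$ and large $n$, Lemma 2.4 gives
$$\|x_n-Sx_n\|^2\le4R^2\phi(L)+16R\Big((L+1)\varepsilon+\frac{2R}{\eta}\theta_{m(n)}^2\Big).$$
Let $n\to\infty$, then $\varepsilon\to0$, and finally $L\to\infty$. We get $\|x_n-Sx_n\|\to0$, and so $z\in F(S)$ by Lemma 2.2(i).

Let $q_k$ be the first index $q\ge n_k$ with $\delta_q\le\theta_{n_k}$. It exists by (1.6) and (3.1). Then $\theta_{n_k}(\tau_{q_k}-\tau_{n_k})\le\theta_{n_k}^2$, so $\|x_{q_k}-x_{n_k}\|\le2R\theta_{n_k}$. Thus $x_{q_k}\rightharpoonup z$ and $\delta_{q_k}\to0$. Condition (N) gives $z\in\bigcap_nF(T_n)$, and so $z\in F$.

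*Case (b).* Let $\Gamma$ be the set of pairs $(a,b)$ such that $x_{i_k}\rightharpoonup a$, $s_{i_k}\rightharpoonup b$ and $\delta_{i_k}\to0$ for some indices $i_k\to\infty$. For such indices, (W) gives $a\in\bigcap_nF(T_n)$ and $y_{i_k}\rightharpoonup a$. By Lemma 2.2(i),
$$(a,a)\in\Gamma\quad\Longrightarrow\quad a\in F. \tag{3.2}$$
Applying (1.2) to $y_i,y_j$, we have
$$\langle s_i,s_j\rangle-\langle y_i,y_j\rangle+\kappa\langle y_i-s_i,y_j-s_j\rangle\ge-\tfrac12(\delta_i+\delta_j).$$
Pass to the limit first in $i$ and then in $j$. For any two elements $(a,b),(a',b')$ of $\Gamma$, equal or not, this gives
$$\langle b,b'\rangle-\langle a,a'\rangle+\kappa\langle a-b,a'-b'\rangle\ge0. \tag{3.3}$$

We next show that $z$ lies on a finite cycle of $\Gamma$. Take $L,c$ from (1.7). Put $m_k=m(n_k)$ and $\eta_k=\theta_{m_k}$, and let $m_k'$ be the smallest index with $\tau_{m_k'}-\tau_{n_k}\ge L$. Call $i\in[m_k,m_k')$ *quiet* if $\delta_i+\|x_i-s_i\|^2\le\eta_k$. Every other index in this interval satisfies $\delta_i+\alpha_i\|x_i-s_i\|^2\ge\alpha_i\eta_k$. By the choice of $\theta_{m_k}$,
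$$\sum_{i\in[m_k,m_k'),\ i\text{ not quiet}}\alpha_it_i\le\eta_k. \tag{3.4}$$
For large $k$ we have $\eta_k<c$. By (1.7), both $[m_k,n_k)$ and $[n_k,m_k')$ then contain quiet indices. Let $p_k$ be the last quiet index of the first interval, and $q_k$ the first quiet index of the second.

Call $i\in(p_k,q_k)$ *long* if $t_i>1/2$. There are at most $4(L+1)$ long indices, and each satisfies $\alpha_i\le2\eta_k$ and $\delta_i\le2\eta_k^2$. By (3.4), the remaining indices of $(p_k,q_k)$ satisfy $\sum t_i\le2\eta_k$.

Passing to a subsequence, we may assume that the number $r\ge0$ of long indices is independent of $k$. Denote them by $i_k(1)<\dots<i_k(r)$, and put $i_k(r+1)=q_k$. We may also assume that $x_{i_k(j)}\rightharpoonup u_j$ for each $j$, and that the least $j$ with $i_k(j)\ge n_k$ is a constant $j_0$. Note that
$$\|x_{i+1}-x_i\|\le2Rt_i,\qquad\|x_{i+1}-s_i\|\le2R\alpha_i,\qquad\|x_{p_k+1}-x_{p_k}\|^2\le\eta_k.$$
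It follows that
$$x_{p_k}-x_{i_k(1)}\to0,\qquad s_{i_k(j)}-x_{i_k(j+1)}\to0\ \ (1\le j\le r),\qquad x_{n_k}-x_{i_k(j_0)}\to0.$$
Thus $z=u_{j_0}$, and $(u_j,u_{j+1})\in\Gamma$ for $1\le j\le r$. Since $p_k$ and $q_k$ are quiet, $\Gamma$ also contains $(u_1,u_1)$ and $(u_{r+1},u_{r+1})$. By (3.2) and Lemma 2.1, $u_1=u_{r+1}\in F$.

If $r=0$, we are done. Otherwise, consider the $r\times r$ matrix
$$M_{jl}=\langle u_{j+1},u_{l+1}\rangle-\langle u_j,u_l\rangle+\kappa\langle u_j-u_{j+1},u_l-u_{l+1}\rangle.$$
Its entries are nonnegative by (3.3), and their sum is zero because $u_{r+1}=u_1$. So all entries vanish, and
$$0=\sum_{j=1}^rM_{jj}=\kappa\sum_{j=1}^r\|u_j-u_{j+1}\|^2.$$
Since $\kappa>0$, we conclude that $z=u_{j_0}=u_1\in F$. □

The theorem fails for $\kappa=0$, as $S=-I$, $T_n=I$, $\alpha_n=0$ shows. Its first corollary contains [18, Theorem 3.1 and Corollary 3.2].

**Corollary 3.2.** *Let $S:C\to C$ be nonspreading. Let $T_n:C\to C$ be nonexpansive mappings converging pointwise to a mapping $T$ with $F(T)=\bigcap_nF(T_n)$. Let $\{\alpha_n\}\subset[0,1]$ satisfy (1.6), and suppose that the sequence (1.3) satisfies (1.4) for one $v\in F$. Then $\{x_n\}$ converges weakly to a point of $F$.*

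*Proof.* If (1.5) holds, then $x_{n_k}-T_{n_k}x_{n_k}\to0$ by (1.4), and $Tz=z$ by Lemma 2.2(ii). So (N) holds, and Theorem 3.1(a) applies. □

**Corollary 3.3.** *Let $T:H\to H$ be linear, with $\|Tx\|<\|x\|$ whenever $Tx\ne x$, and put $T_n=T$. Then (W) holds along every sequence, relative to every $v\in F(T)$. Consequently, if $S:H\to H$ is nonspreading, $F\ne\emptyset$, and $\{\alpha_n\}\subset[0,1]$ satisfies (1.6) and (1.7), then (1.3) converges weakly to a point of $F$.*

*Proof.* The first assertion is essentially in [1]. The nonnegative continuous quadratic form $\|x\|^2-\|Tx\|^2$ is weakly lower semicontinuous. So (1.5) forces it to vanish at $z-v$. Hence $Tz=z$ and $Tx_{n_k}\rightharpoonup z$. Now apply Theorem 3.1(b). □

Condition (1.7) holds if $\liminf\alpha_n>0$, and also for the sequence $0,\frac12,0,\frac12,\dots$ It fails whenever $\alpha_n\to0$. In particular, it fails for $\alpha_n=1/(n+1)$, although $\sum\alpha_n(1-\alpha_n)=\infty$.

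**Theorem 3.4.** *Let $\{\alpha_n\}\subset[0,1]$.*

*(i) If (1.6) fails, there are a nonspreading $S:\mathbb R\to\mathbb R$ with a fixed point and a starting point for which (1.3), with $T_n=I$, converges to a point outside $F$.*

*(ii) If (1.7) fails for all $L,c>0$, then on $H=\ell^2\oplus\ell^2$ there are a self-adjoint $T$ as in Corollary 3.3, a nonspreading $S:H\to H$ with $S0=0$, and a starting point for which (1.3), with $T_n=T$, does not converge weakly.*

*Proof.* (i) Take $Sx=x/2$ and $x_0=1$. Then $F=\{0\}$ and $x_n\to\prod_k(1-t_k/2)>0$.

(ii) Indices with $t_n=0$ only repeat an iterate, and deleting them does not affect (1.7). So we assume that all $t_n>0$. We construct an orbit $x_n=(u_n,h_n)$ whose first component oscillates. The second component is chosen so that $S$ does not increase norms.

*The first component.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, let $U$ be the right shift, and put $P=(I+U)/2$. Then
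$$2\langle Pu,Pu'\rangle=\langle Pu,u'\rangle+\langle u,Pu'\rangle,\qquad\langle2Pu-u,e_0\rangle=0. \tag{3.5}$$
In particular $Pu\perp u-Pu$. So $Q_n=\alpha_nI+t_nP$ satisfies
$$\|Q_nu\|^2=\|u\|^2-(1-\alpha_n^2)\|u-Pu\|^2. \tag{3.6}$$
For a finite set $J$ of indices, Parseval's identity gives
$$\Big\|\prod_{n\in J}Q_ne_0\Big\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_{n\in J}\Big(1-(1-\alpha_n^2)\sin^2\frac\vartheta2\Big)d\vartheta\le\frac1{2\pi}\int_{-\pi}^{\pi}\exp\Big(-\sin^2\frac\vartheta2\sum_{n\in J}t_n\Big)d\vartheta.$$
Hence, for each $k\geq1$, there is $L_k>0$ such that $\sum_Jt_n\ge L_k$ implies $\|\prod_JQ_ne_0\|\le2^{-k}/k$.

We choose indices $0=m_0\le n_1<m_1\le n_2<m_2\le\cdots$ with
$$\alpha_{n_k}\le2^{-k},\qquad\sum_{n_k<n<m_k}t_n\ge L_k,\qquad\sum_{n_k<n<m_k}\alpha_nt_n\le2^{-k}. \tag{3.7}$$
To do so, use the failure of (1.7) to find a block of consecutive indices with $\sum t_n\ge L_k+2+m_{k-1}$ and $\sum\alpha_nt_n<2^{-k-1}$. Delete its indices below $m_{k-1}$. The indices with $t_n\le1/2$ contribute less than $1$ to $\sum t_n$. Let $n_k$ be the first remaining index with $t_n>1/2$, and let $m_k-1$ be the last index of the block. Then (3.7) holds.

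Put $\chi_n=1$ if $n\in\{n_1,n_2,\dots\}$ and $\chi_n=0$ otherwise. Define
$$u_0=0,\qquad b_n=Pu_n+\chi_ne_0,\qquad u_{n+1}=\alpha_nu_n+t_nb_n.$$
These vectors have nonnegative coordinates, and the coordinates of $u_{n_k+1}$ sum to at most $k$. Since the $Q_n$ commute with the isometry $U$, the choice of $L_k$ gives $\|u_{m_k}\|\le2^{-k}$. With (3.6), this shows that $\|u_n\|\le2$ and $\|b_n\|\le2$ for all $n$. On the other hand, $\langle u_{n_k+1},e_0\rangle\ge1/2$. Thus $\{u_n\}$ does not converge weakly.

Put $\ell_n=2(1-\chi_n)\alpha_nt_n\|u_n-Pu_n\|^2$. By (3.7), the sum of $\ell_n$ over $n_k<n<m_k$ is at most $8\cdot2^{-k}$. By (3.6) and $\alpha_nt_n\le1-\alpha_n^2$, its sum over $m_k\le n<n_{k+1}$ is at most $2\|u_{m_k}\|^2$. So $\Lambda:=\sum_n\ell_n<\infty$.

*The second component.* Let $k(n)=\sum_{i<n}\chi_i$. Each value of $k(n)$ occurs finitely often, so we can choose $\gamma_k\in(1/2,1)$ with $\prod_n\gamma_{k(n)}>0$. Define
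$$Ae_k=\gamma_ke_k,\qquad T(u,h)=(u,-Ah).$$
This $T$ is self-adjoint and injective, and it satisfies the hypothesis of Corollary 3.3.

Put $\beta_n=\gamma_{k(n)}t_n^{\chi_n}$. Then $\beta:=\prod_n\beta_n>0$ by (3.7). Fix $M>0$ with $\beta^2M^2-\Lambda\ge16$. Starting from $h_0=Me_0$, define
$$r_n=\langle h_n,e_{k(n)}\rangle,\qquad E_n=\|u_n\|^2+r_n^2,$$
$$\rho_n=\big(\|u_n\|^2+\gamma_{k(n)}^2r_n^2-\|b_n\|^2\big)^{1/2},\qquad h_{n+1}=\alpha_nh_n+t_n\rho_ne_{k(n+1)}.$$
The radicand is at least $E_n/4-4$. So this step is defined whenever $E_n\ge16$, and it keeps the coordinates of $h_n$ nonnegative. We claim that then
$$E_{n+1}\ge\beta_n^2E_n-\ell_n. \tag{3.8}$$

If $\chi_n=1$, nonnegativity of the coordinates gives $E_{n+1}\ge t_n^2(\|b_n\|^2+\rho_n^2)\ge\beta_n^2E_n$. If $\chi_n=0$, write $\gamma=\gamma_{k(n)}$ and $a=\|u_n-Pu_n\|$. Then $\rho_n^2=\gamma^2r_n^2+a^2$, and the triangle inequality in $\mathbb R^2$ gives
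$$r_{n+1}\ge\alpha_n|(\gamma r_n,0)|+t_n|(\gamma r_n,a)|\ge(\gamma^2r_n^2+t_n^2a^2)^{1/2}.$$
Now (3.8) follows from (3.6) and $1-\alpha_n^2-t_n^2=2\alpha_nt_n$.

By induction, $E_n\ge M^2\prod_{i<n}\beta_i^2-\sum_{i<n}\ell_i\ge16$. So the construction continues for all $n$, and $h_n\ne0$.

*The mapping $S$.* Put
$$x_n=(u_n,h_n),\qquad y_n=Tx_n=(u_n,-Ah_n),\qquad s_n=(b_n,\rho_ne_{k(n+1)}).$$
Then $x_{n+1}=\alpha_nx_n+t_ns_n$ and $\|s_n\|\le\|y_n\|<\|x_n\|$. Hence $\|x_n\|$ is strictly decreasing, and the $y_n$ are distinct and nonzero. By (3.5), the first components contribute $2\chi_i\chi_j$ to the left side of (2.5). The contribution of the second components is nonnegative, because their coordinates are nonnegative in $s_n$ and nonpositive in $y_n$.

Lemma 2.5 therefore gives a nonspreading $S$ with $S0=0$ and $STx_n=s_n$. The sequence $\{x_n\}$ satisfies (1.3) and does not converge weakly. □

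For nonexpansive families in finite dimensions, the condition on $\{T_n\}$ is also exact. In particular, hypothesis (1.4) cannot simply be deleted from Corollary 3.2.

**Proposition 3.5.** *Let $\dim H<\infty$, let $T_n:C\to C$ be nonexpansive, and let $v\in\bigcap_nF(T_n)$. The following are equivalent.*

*(i) Condition (N) holds, relative to $v$, along every sequence in $C$.*

*(ii) The sequence (1.3) converges to a point of $F$ for every nonspreading $S:C\to C$ with $Sv=v$, every $x_0\in C$ and every $\{\alpha_n\}\subset[0,1]$ satisfying (1.6).*

*Proof.* Theorem 3.1 shows that (i) implies (ii). Suppose that (i) fails, and take $n_k$ and $z$ as in (1.5) for which the conclusion of (N) is false. The convergence to $z$ is in norm. So nonexpansiveness gives $\|T_{n_k}z-v\|\to\rho:=\|z-v\|$. It also gives $z\notin\bigcap_nF(T_n)$, since otherwise the conclusion of (N) would hold. In particular $\rho>0$.

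Put $f(x)=\min\{\|x-v\|,\rho\}$ and $Sx=v+f(x)(z-v)/\rho\in C$. Then $Sv=v$, the function $f$ is $1$-Lipschitz, and $f\circ S=f$. Hence
$$\|Sx-Sy\|=|f(x)-f(y)|\le\min\{\|x-y\|,\|Sx-y\|,\|x-Sy\|\},$$
so $S$ is nonspreading and nonexpansive.

Since $ST_{n_k}z\to z$, we may thin out the indices so that they increase strictly and
$$d:=\sum_k\|ST_{n_k}z-z\|<\operatorname{dist}\Big(z,\bigcap_nF(T_n)\Big).$$
Take $\alpha_{n_k}=1/2$, $\alpha_n=1$ for all other $n$, and $x_0=z$. Then $\|x_{n+1}-z\|\le\|x_n-z\|+t_n\|ST_nz-z\|$. So $\|x_n-z\|\le d$ for all $n$, and (ii) fails. □

## 4 Applications

We now specialize to firmly nonexpansive $T_n$. We first obtain a residual bound valid for all coefficients, and then consider equilibrium problems.

**Theorem 4.1.** *Let $S:C\to C$ satisfy (1.2) with $\kappa>0$, let $T_n:C\to C$ be firmly nonexpansive, and let $v\in F$. Define $\{x_n\}$ by (1.3) with $\{\alpha_n\}\subset[0,1]$, and put $R=\|x_0-v\|$. If $\tau_N\ge1$, then*
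$$\frac1{\tau_N}\sum_{n<N}t_n\|x_n-T_nx_n\|^2\le\frac{R^2}{\tau_N},\qquad\frac1{\tau_N}\sum_{n<N}t_n\|x_n-Sx_n\|^2\le\frac{64KR^2}{\tau_N^{1/4}}.$$
*In particular, $\min_{n<N}\|x_n-Sx_n\|\le8\sqrt K\,R\,\tau_N^{-1/8}$.*

*For $\alpha_n\equiv0$ and $\kappa=1$ the exponent is optimal. For every $N\ge1$ there are a Hilbert space, a nonspreading $S$ with $S0=0$, orthogonal projections $T_n$ and a unit vector $x_0$ such that $\min_{n<N}\|x_n-Sx_n\|\ge N^{-1/8}/16$.*

*Proof.* We use the notation of the proof of Theorem 3.1. Firm nonexpansiveness gives $\|x_n-y_n\|^2\le\delta_n$. So the first estimate follows from (3.1), whose proof did not use (1.6), (N) or (W). By the Cauchy–Schwarz inequality, $\sum_{i<N}t_i\|x_i-y_i\|\le R\sqrt{\tau_N}$.

Put $L=\sqrt{\tau_N}$, and set $m(n)=0$ when $\tau_n<L$. Then $\tau_n-\tau_{i+1}<L$ for $m(n)\le i<n$. Since $\phi$ is nonincreasing and $t_n\le1$, for every $l$ we have
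$$\sum_{n\ge l,\ \tau_n-\tau_l<L}t_n\phi(\tau_n-\tau_l)\le\int_0^{L+1}\phi(\max\{s-1,0\})\,ds\le1+2K\sqrt L\le3K\sqrt L.$$
Multiply (2.2), with $m=m(n)$ and $D=2R$, by $t_n$ and sum over $n<N$. Using the last inequality with $l=0$ and with $l=i+1$, we obtain
$$\sum_{n<N}t_n\|x_n-Sx_n\|^2\le4R^2\Big(\frac{K\tau_N}{\sqrt L}+3K\sqrt L\Big)+16R\cdot3K\sqrt L\cdot R\sqrt{\tau_N}\le64KR^2\tau_N^{3/4}.$$

For the lower bound, put $\omega=N^{-1/4}/10$ and $\Delta_k=\frac4\pi|\sin k\omega|$. In $L^2([0,\pi]\times[-1,1])$, with normalized Lebesgue measure, let $w_j(\vartheta,s)=\operatorname{sgn}(\cos(\vartheta-2j\omega)-s)$. Then
$$\langle w_i,w_j\rangle=1-\frac1\pi\int_0^\pi|\cos(\vartheta-2i\omega)-\cos(\vartheta-2j\omega)|\,d\vartheta=1-\Delta_{i-j}.$$
In $H=\mathbb R\oplus L^2$, consider the unit vectors
$$\zeta_j=\tfrac1{\sqrt2}(1,w_j),\qquad\xi_j=\tfrac1{\sqrt2}\big(\sqrt{1+\sin^2\omega},\,(\cos\omega)w_j\big).$$
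The number $\nu=\langle\xi_j,\zeta_j\rangle\in(0,1)$ satisfies $\nu^2=\frac12(1+\sqrt{1-\sin^4\omega})\ge1-\omega^4/2$. Moreover,
$$\langle\xi_i,\xi_j\rangle=1-\tfrac12(\cos^2\omega)\Delta_{i-j},\qquad\langle\xi_i,\zeta_j\rangle=\nu-\tfrac12(\cos\omega)\Delta_{i-j}.$$

Let $T_n$ be the orthogonal projection onto $\mathbb R\zeta_n$. Put $x_n=\nu^n\xi_n$, $y_n=T_nx_n=\nu^{n+1}\zeta_n$ and $s_n=x_{n+1}$. The $y_n$ are distinct and nonzero, and $\|s_n\|=\|y_n\|$. With $k=i-j$, the left side of (2.5) equals
$$\nu^{i+j+2}\Big(2(1-\nu)+\tfrac12\cos\omega\,\big(\Delta_{k+1}+\Delta_{k-1}-2(\cos\omega)\Delta_k\big)\Big).$$
This is nonnegative, because $\sin(k+1)\omega+\sin(k-1)\omega=2\cos\omega\sin k\omega$. Lemma 2.5 gives a nonspreading $S$ with $S0=0$ and $x_{n+1}=ST_nx_n$.

Fix $n<N$, and write $p=\|x_n-Sx_n\|$, $q=\|y_n-Sy_n\|$ and $e=\|x_n-y_n\|$. We have $e\le\sqrt{1-\nu^2}\le\omega^2$ and
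$$q^2=\nu^{2n+2}\big(2-2\nu+(\cos\omega)\Delta_1\big)\ge\Big(1-\frac{N\omega^4}2\Big)\frac2\pi\sin2\omega\ge\omega.$$
By (1.2), $\|Sx_n-Sy_n\|\le e+\sqrt{2pq}\le e+p+q/2$. The triangle inequality then gives $q\le2e+2p+q/2$. Therefore
$$p\ge\frac q4-e\ge\frac{\sqrt\omega}4-\omega^2\ge\frac{\sqrt\omega}5\ge\frac{N^{-1/8}}{16}.\qquad\square$$

For a bifunction $G:C\times C\to\mathbb R$, write $EP(G)=\{x\in C:G(x,y)\ge0\ \text{for all } y\in C\}$. We make two assumptions.

(E1) $G(x,y)+G(y,x)\le0$ for all $x,y\in C$.

(E2) For every $r>0$ and $x\in H$, some $z\in C$ satisfies $G(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.

These hold under the standard assumptions of [6, 9], listed as (A1)–(A4) in [18]. They also hold for the relaxed monotone problems of Wang et al. [21], under the hypotheses recalled in [18, Lemma 4.3].

**Theorem 4.2.** *Let $G$ satisfy (E1) and (E2). Let $S:C\to C$ satisfy (1.2) with $\kappa>0$, and assume $F(S)\cap EP(G)\ne\emptyset$. Given $x_0\in C$, define $y_n\in C$ and $x_{n+1}$ by*
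$$\begin{cases}G(y_n,y)+\frac1{r_n}\langle y-y_n,y_n-x_n\rangle\ge0\quad\text{for all } y\in C,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sy_n,\end{cases}$$
*where $\inf_nr_n>0$ and $\{\alpha_n\}\subset[0,1]$ satisfies (1.6). Then $\{x_n\}$ converges weakly to a point of $F(S)\cap EP(G)$, and the upper bounds of Theorem 4.1 hold with $T_nx_n=y_n$.*

*Proof.* Let $z,z'$ solve the inequality in (E2) for $x,x'$ and the same $r$. Test each inequality at the other solution and add. By (E1), $\|z-z'\|^2\le\langle z-z',x-x'\rangle$. So (E2) defines a single-valued firmly nonexpansive mapping $J_r:H\to C$, and $F(J_r)=EP(G)$. The iteration is (1.3) with $T_n=J_{r_n}|_C$.

The defining inequality also shows that $y_n=J_1\big(y_n+(x_n-y_n)/r_n\big)$. Hence
$$\|y_n-J_1y_n\|\le\|x_n-y_n\|/r_n.$$
Fix $v\in F(S)\cap EP(G)$ and suppose that (1.5) holds. Firm nonexpansiveness gives $x_{n_k}-y_{n_k}\to0$. So $y_{n_k}\rightharpoonup z$ and $y_{n_k}-J_1y_{n_k}\to0$. By Lemma 2.2(ii), $z\in F(J_1)=EP(G)$. Thus (N) holds, and Theorems 3.1(a) and 4.1 apply. □

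Compared with [18, Theorem 4.4], whose proof also uses $\inf_nr_n>0$, this removes the assumption $\sum|r_{n+1}-r_n|<\infty$ and replaces $\{\alpha_n\}\subset[a,b]\subset(0,1)$ by (1.6).
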